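\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\ww}{\mathbf{w}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gcdw}{\gcd(\ww)}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Weighted Envy-Freeness With Tight Subsidy Bounds\\
for Additive Valuations and Every Weight Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much money a third party must add to an allocation of indivisible
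items in order to attain \textbf{weighted envy-freeness (WEF)} among agents with
additive valuations. For goods of value at most $V$ and integer weights
$w_1\le\dots\le w_n$ with sum $W$, Klein Elmalem, Gonen and Segal-Halevi proved
that the worst-case total subsidy lies between $(W/w_1-1)V$ and
$(W-w_1)V/\gcdw$.

We determine this worst case exactly, for every vector of positive real weights.
It equals $\sigma(\ww)V$, where $\sigma(\ww)$ is defined by a simple process of
repeated rounding. We also determine the worst-case subsidy of each individual
agent, and show that a single solution meets all these bounds at once. The bounds
hold for any mixture of goods and chores with values in $[-V,V]$, and they are
tight already for identical goods. For integer weights, the new bound is strictly
below the earlier upper bound unless $w_1$ divides all the weights.

The general upper bound is an existence result. For goods and integer weights, we
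attain it by an algorithm that runs in polynomial time when $W/\gcdw$ is bounded.
\end{abstract}

\section{Introduction}

Partners who wind up a business seldom own equal parts of it, and what they
divide may include obligations as well as assets. A natural fairness requirement
in this situation is \emph{weighted envy-freeness (WEF)}: every agent has a
weight, and no agent thinks that another one receives more per unit of weight
than she does. With indivisible items this may be impossible, so one lets a third
party pay each agent a non-negative \emph{subsidy}, and asks how much money must
be set aside.

Suppose that there are $n$ agents with additive valuations, and that every item
is a good worth at most $V$. With equal weights, the answer is $(n-1)V$
\cite{HS19,BDNSV20}. Klein Elmalem, Gonen and Segal-Halevi \cite{KGS24}
considered weights $w_1\le\dots\le w_n$ with sum $W$. Their main theorem states
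that a total subsidy of $(W-w_1)V/\gcdw$ suffices when the weights are integers.
They also showed that $(W/w_1-1)V$ may be needed, and left the gap open. The next
example shows that the gap can be wide, and that the truth can lie strictly
inside it.

\begin{example}\label{ex:intro}
Let $\ww=(100,100,101)$ and $V=1$. The two bounds above are $2.01$ and $201$.

Take $297$ identical goods. Everyone values a good at almost $1$, with agent~$1$
valuing it most and agent~$2$ least. In a WEF solution, an agent with a higher
value must hold at least as many goods per unit of weight as an agent with a
lower value. If agent~$1$ held at most $99$ goods, then agent~$3$ would hold at
most $\lfloor 101\cdot\frac{99}{100}\rfloor=99$, and agent~$2$ at most
$\lfloor 100\cdot\frac{99}{101}\rfloor=98$. This accounts for only $296$ goods.
So agent~$1$ holds at least one good per unit of weight, and lifting the others
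to that level costs almost $301-297=4$.

Our results imply that, for these weights, a subsidy of $4$ suffices in
\emph{every} additive instance.
\end{example}

In the example, each agent in turn rounds down the level reached by the previous
one, and the rounding losses accumulate. We prove that, whatever the weights are,
no additive instance costs more than the worst such sequence of roundings.

\subsection{Related Work}

\paragraph{Equal entitlements.}
Halpern and Shah \cite{HS19} introduced the problem of bounding the subsidy.
Brustle et al.\ \cite{BDNSV20} proved that $V$ per agent suffices for additive
goods. Lu, Mackenzie and Suzuki \cite{LMS26} extended this to mixtures of goods
and chores. Both results come with polynomial-time algorithms. From
\cite{BDNSV20} we take the idea of passing to modified valuations that dominate
the true ones and agree with them on each agent's own items. Our algorithm uses
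the telescoping argument of \cite[Proposition 3.1]{LMS26}.

\paragraph{Different entitlements with subsidies.}
The algorithm of \cite{KGS24} works in rounds, giving $w_i$ goods to agent $i$ in
each round. That paper was later merged with work of Aziz et al.\ into
\cite{KAG25}, which has the same bounds for general additive valuations. These
are the best published bounds that we know of for an arbitrary number of agents.
For two agents, there are allocations that can be made WEF with subsidies and are
approximately WEF without them, both for goods \cite{KAG25} and for mixed items
\cite{PV26}. For the weaker notion of weighted proportionality, Garg, Sharma and
Wu \cite{GSW26} found the tight total subsidy as a function of $n$.

\paragraph{Identical items.}
The work closest to our lower bound is \cite[Section 8]{KAG25}. For identical
goods, with the agents numbered by decreasing value, it gives the upper bound
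$V\sum_{i\ge2}w_i\sum_{j\le i}1/w_j$. It also shows that suitable nearly equal
weights force a subsidy of $\Omega(n^2V)$. The use of identical items to make
rounding losses accumulate comes from that work. We compute the exact worst case
of this construction for each weight vector.

\paragraph{Fixed points and rounding.}
Several recent existence proofs in discrete fair division find a fractional
allocation by a fixed-point theorem and then round it; see \cite{GSW26} and the
references there. Our proof has this overall form. Its rounding step, which keeps
nested item counts at their floors or ceilings, is a signed version of the flow
rounding of Budish et al.\ \cite{BCKM13}.

\subsection{Our Results}

In Section~\ref{sec:prelim} we define numbers $\sigma(\ww)$ and
$\rho_1(\ww),\dots,\rho_n(\ww)$, which depend only on the weights. They measure
the total and the individual losses in the rounding process of
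Example~\ref{ex:intro}.

Section~\ref{sec:main} contains the main result (Theorem~\ref{thm:main}). For
$n\ge2$ agents with positive real weights and additive valuations with item
values in $[-V,V]$, there is a WEF solution whose subsidies satisfy
\[
\sum_{i}s_i\le\sigma(\ww)V
\qquad\text{and}\qquad
s_i\le\rho_i(\ww)V\quad\text{for every agent } i .
\]
For every weight vector, none of these $n+1$ constants can be lowered, even for
identical goods or for identical chores (Theorem~\ref{thm:lower}). With equal
weights we have $\sigma=n-1$ and $\rho_i=1$, so the existence statements of
\cite{BDNSV20,LMS26} are a special case.

Section~\ref{sec:integer} treats integer weights, the setting of the main theorem
of \cite{KGS24}. We show that their upper bound is tight if and only if
$w_1=\gcdw$. For the weights $(a,\dots,a,a+1)$ with $a\ge2$, the exact value is
$2(n-1)V$. At $a=n$, this is smaller by a factor of order $n$ than both the bound
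of \cite{KGS24} and the bound of \cite{KAG25} for identical goods. For goods, we
also compute a solution meeting the optimal bounds in time $\bar W^{O(\bar W)}$
times a polynomial in the input size, where $\bar W=W/\gcdw$.
Table~\ref{tab:results} compares the bounds.

\begin{table}[ht]
\centering
\caption{Worst-case total subsidy for additive valuations and $m$ items, in units
of $V$. The earlier bounds are for goods. The new values, in \textbf{bold}, are
suprema over $m$, and hold for goods, for chores and for mixtures of the two.}
\label{tab:results}
\smallskip
\small
\begin{tabular}{lccc}
\toprule
Weights & Lower bound \cite{KGS24} & Upper bound \cite{KGS24} & Exact value\\
\midrule
Positive reals & $W/w_1-1$ & $(W/w_1-1)m$ & {\boldmath$\sigma(\ww)$}\\
Integers & $W/w_1-1$ & $(W-w_1)/\gcdw$ & {\boldmath$\sigma(\ww)$}\\
Two integers & $w_2/w_1$ & $w_2/\gcdw$ & {\boldmath$(W-\gcdw)/w_1$}\\
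$(a,\dots,a,a+1)$, integer $a\ge2$ & $n-1+1/a$ & $(n-1)a+1$ & {\boldmath$2(n-1)$}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The algorithm of \cite{KGS24} is polynomial for all integer weights, and ours is
not. We do not know whether the optimal bounds can be attained in polynomial time
when the weights are part of the input.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Agents and valuations.}
There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set
$M=\{o_1,\dots,o_m\}$ of items. Agent $i$ has a value $v_i(o)\in[-V,V]$ for each
item $o$, and $v_i(S)=\sum_{o\in S}v_i(o)$ for $S\subseteq M$. Agents may
disagree on the sign of an item. We speak of \emph{goods} when all values are
non-negative and of \emph{chores} when all are non-positive. The items are
\emph{identical} if $v_i(o)$ does not depend on $o$. Scaling values and subsidies
together, we assume in all proofs that $V=1$.

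A \emph{partial allocation} $A=(A_1,\dots,A_n)$ is a tuple of disjoint subsets of
$M$. It is an \emph{allocation} if their union is $M$.

\paragraph{Entitlements and envy.}
The weights are real numbers $0<w_1\le\dots\le w_n$, and $W=\sum_iw_i$. A
\emph{WEF solution} is an allocation $A$ together with subsidies
$\sv\in\mathbb R^n_{\ge0}$ such that
\[
\frac{v_i(A_i)+s_i}{w_i}\ge\frac{v_i(A_j)+s_j}{w_j}\qquad\text{for all }i,j\in N .
\]

\paragraph{Cascades.}
The number of items that agent $i$ holds per unit of weight is a multiple of
$1/w_i$. This leads to the following process.

\begin{definition}\label{def:cascade}
Let $\pi=(i_1,\dots,i_n)$ be an ordering of $N$ and let $x\in\mathbb R$. The
\emph{cascade} of $(\pi,x)$ is the sequence
\[
x_0=x,\qquad x_r=\frac{\lfloor w_{i_r}x_{r-1}\rfloor}{w_{i_r}}\quad(r=1,\dots,n).
\]
We call $x_r$ the \emph{level} of agent $i_r$, and
$L_{i_r}(\pi,x)=w_{i_r}(x-x_r)$ her \emph{loss}. Define
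\[
\sigma(\ww)=\sup_{\pi,x}\Big(\sum_{i\in N}L_i(\pi,x)\Big)-1,
\qquad
\rho_i(\ww)=\sup_{\pi,x}L_i(\pi,x).
\]
\end{definition}

We usually omit $\ww$. These numbers do not change when all weights are
multiplied by the same positive factor.

\begin{observation}\label{obs:estimates}
For every $i$ we have $w_i/w_1\le\rho_i<\infty$. Moreover,
\[
\frac{W}{w_1}-1\;\le\;\sigma\;\le\;U:=n-1+\sum_{i<j}\frac{w_j}{w_i}.
\]
\end{observation}
\begin{proof}
If agent~$1$ is first and $0\le x<1/w_1$, then all agents have level $0$. Letting
$x$ tend to $1/w_1$ gives the lower bounds. In any cascade
$0\le x_{r-1}-x_r<1/w_{i_r}$, so $L_{i_r}<1+\sum_{r'<r}w_{i_r}/w_{i_{r'}}$. This
gives the upper bounds.
\end{proof}

The number $U$ is the bound of \cite{KAG25} for identical goods, taken at the
worst ordering of the agents.

\paragraph{Charges.}
It is convenient to collect money from the agents first, and to convert these
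charges into subsidies at the end.

\begin{definition}\label{def:charges}
A vector $y\in\mathbb R^n$ of \emph{charges} per unit of weight \emph{supports} a
partial allocation $A$ if
\[
\frac{v_i(A_i)}{w_i}-y_i\ge\frac{v_i(A_j)}{w_j}-y_j\qquad\text{for all }i,j\in N.
\]
For $d\in\mathbb R^n_{\ge0}$, the vector $y$ is \emph{$d$-bounded} if, for every
$j\in N$,
\[
\sum_{i\in N}w_i(y_j-y_i)\le\sigma d_j
\qquad\text{and}\qquad
w_i(y_j-y_i)\le\rho_id_j\quad\text{for all }i\in N .
\]
\end{definition}

We write $\one$ for the all-ones vector and compare vectors coordinatewise.

\begin{observation}\label{obs:charges}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $y$ is $d$-bounded, $y'$ is $d'$-bounded and $c,c'\ge0$, then $cy+c'y'$
is $d''$-bounded for every $d''\ge cd+c'd'$.
\item If $|e_i|\le\eta/w_1$ for all $i$, then $e$ is $2\eta\one$-bounded.
\item Fix a partial allocation $A$. The pairs $(v,d)$ for which some $d$-bounded
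vector supports $A$ under the valuations $v$ form a closed set.
\item If a $\one$-bounded vector $y$ supports an allocation $A$, then
$s_i=w_i(\max_jy_j-y_i)$ defines a WEF solution with $\sum_is_i\le\sigma$ and
$s_i\le\rho_i$ for all $i$.
\end{enumerate}
\end{observation}
\begin{proof}
Part (a) holds because the conditions are linear and $\sigma,\rho_i>0$. For (b),
we have $w_i(e_j-e_i)\le2\eta w_i/w_1$, and the sum over $i\ne j$ is at most
$2\eta(W/w_1-1)$; now apply Observation~\ref{obs:estimates}. The set in (c) is a
projection of a polyhedron in the variables $(v,d,y)$, so it is a polyhedron.
Part (d) is Definition~\ref{def:charges}, with the bounds applied to an agent $j$
of largest charge.
\end{proof}

\paragraph{Classical tools.}
We use three standard facts.
\begin{enumerate}
\item \emph{Kakutani's theorem} \cite{Kak41}. A correspondence from a non-empty
compact convex subset of a Euclidean space to itself has a fixed point if its
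graph is closed and its values are non-empty and convex.
\item \emph{Rounding of circulations} \cite[Chapter 19]{Sch86}. Suppose that real
numbers, of any sign, on the arcs of a directed graph satisfy flow conservation
at every node. Then each can be rounded to its floor or its ceiling so that
conservation still holds. This follows from total unimodularity of the incidence
matrix.
\item \emph{Dirichlet's simultaneous approximation} \cite[Chapter XI]{HW08}. For
every $\delta>0$ there are arbitrarily large numbers $\theta$ for which some
integers $p_1,\dots,p_n$ satisfy $|\theta-p_i/w_i|<\delta$ for all $i$.
\end{enumerate}

\section{WEF Solutions for Arbitrary Weights}\label{sec:main}

We begin with the lower bound. We then find charges for valuations of a very
simple form, which we call layers, and finally show that every additive instance
can be covered by layers.

\subsection{A lower bound: identical items}

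A cascade started far above $0$ will give an instance with goods, and one started
far below $0$ will give an instance with chores. The first lemma shows that
neither restriction on the starting point reduces the losses.

\begin{lemma}\label{lem:shift}
For all $\pi$, $x$ and $\eta>0$, there are numbers $x'$ of either sign and of
arbitrarily large absolute value such that $L_i(\pi,x')\ge L_i(\pi,x)-\eta$ for
all $i$.
\end{lemma}
\begin{proof}
We have $x_{r-1}<x_r+1/w_{i_r}$ for all $r$. Choose $0<\delta\le\eta/w_n$ with
$x_{r-1}+2\delta\le x_r+1/w_{i_r}$ for all $r$. Take $\theta$ and integers $p_i$
with $|\theta-p_i/w_i|<\delta$. Since we may negate $\theta$ and all $p_i$, the
number $\theta$ can be arbitrarily large and of either sign.

Let $(x'_r)$ be the cascade of $\pi$ and $x'=x+\theta$. We show by induction that
$x'_r\le x_r+\theta+\delta$, which proves the lemma. This is clear for $r=0$. For
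$r\ge1$ and $i=i_r$,
\[
x'_{r-1}\le x_{r-1}+\theta+\delta<x_{r-1}+\frac{p_i}{w_i}+2\delta
\le x_r+\frac{p_i+1}{w_i}.
\]
The right-hand side is a multiple of $1/w_i$. Hence
$x'_r\le x_r+p_i/w_i<x_r+\theta+\delta$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $n\ge2$, a weight vector and $\eta>0$. There is an instance with identical
goods in which every WEF solution has $\sum_is_i\ge(\sigma-\eta)V$. For each
agent $i$, there is an instance with identical goods in which every WEF solution
has $s_i\ge(\rho_i-\eta)V$. Both statements also hold with identical chores.
\end{theorem}
\begin{proof}
Fix a cascade of $(\pi,x)$ and let
$\kappa=\sum_rw_{i_r}x_r=Wx-\sum_iL_i(\pi,x)$. This is an integer. As the losses
are bounded, $\kappa+1$ is non-zero and has the sign of $x$ when $|x|$ is large.
Assume this, and denote the sign by $\eps\in\{1,-1\}$. Fix $0<\delta<1$ and
numbers $1=\gamma_{i_1}>\dots>\gamma_{i_n}\ge1-\delta$. Take $|\kappa+1|$
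identical items, each worth $\eps\gamma_i$ to agent $i$.

Let $(A,\sv)$ be a WEF solution and put $q_i=\eps|A_i|/w_i$. Then
$\sum_iw_iq_i=\kappa+1$, and the WEF condition reads
\begin{equation}\label{eq:identical}
\frac{s_i}{w_i}-\frac{s_j}{w_j}\ge\gamma_i(q_j-q_i).
\end{equation}
Adding this to the same inequality for $(j,i)$ gives
$(\gamma_i-\gamma_j)(q_i-q_j)\ge0$. So $q_{i_1}\ge\dots\ge q_{i_n}$. Since each
$w_iq_i$ is an integer, it follows that
\begin{equation}\label{eq:propagate}
q_{i_r}\le x_r\quad\Longrightarrow\quad q_{i_{r+1}}\le x_{r+1}
\qquad(1\le r<n).
\end{equation}

If $q_{i_1}\le x$, then $q_{i_1}\le x_1$, and \eqref{eq:propagate} gives
$\sum_iw_iq_i\le\kappa$, which is false. Hence $q_{i_1}>x$. If $q_{i_n}>x_n$,
then \eqref{eq:propagate} gives $q_{i_r}>x_r$ for all $r$, so
$\sum_iw_iq_i\ge\kappa+n$, which is also false. Hence $q_{i_n}\le x_n$.

Now \eqref{eq:identical} with $j=i_1$ gives
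$s_i\ge(1-\delta)w_i(q_{i_1}-q_i)\ge(1-\delta)w_i(x-q_i)$. Therefore
\[
\sum_is_i\ge(1-\delta)\Big(\sum_iL_i(\pi,x)-1\Big)
\qquad\text{and}\qquad
s_{i_n}\ge(1-\delta)L_{i_n}(\pi,x).
\]
Moving an agent to the end of $\pi$ cannot increase the number that she rounds,
so it cannot decrease her loss. Thus $\rho_i$ is approached by orderings that end
with $i$. To finish, choose $(\pi,x)$ close to the relevant supremum, use
Lemma~\ref{lem:shift} to make $x$ large and of the desired sign, and take
$\delta$ small.
\end{proof}

\subsection{A single layer: the leading agents}

In a \emph{layer}, each bundle $j$ is described by one integer $z_j$, which we
think of as its number of goods minus its number of chores. The agents of some
set value the bundle at $z_j$, and the other agents value it at $0$. We now
choose this set so that the layer is cheap to support, and stays cheap however a
fractional vector of counts is rounded.

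For $k\in\mathbb Z^n$, consider the open intervals
\[
I_i=\Big(\frac{k_i}{w_i},\frac{k_i+1}{w_i}\Big),\qquad i\in N .
\]
Let $(\alpha,\beta)$ be the rightmost connected component of their union. The
\emph{leading agents} of $k$ form the non-empty set
\[
T(k)=\{i\in N: I_i\subseteq(\alpha,\beta)\}.
\]
Let $\chi_i(k)=1$ if $i\in T(k)$, and $\chi_i(k)=0$ otherwise.

\begin{lemma}\label{lem:layer}
Let $z\in k+\{0,1\}^n$ and $q_i=z_i/w_i$. Define $y=y(k,z)$ by
$y_i=\max\{q_i-\alpha,0\}$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\alpha\le q_i\le\beta$ for $i\in T(k)$, and $q_i\le\alpha$ for
$i\notin T(k)$;
\item $\chi_i(k)q_i-y_i\ge\chi_i(k)q_j-y_j$ for all $i,j$;
\item $y$ is $d$-bounded, where $d_j=\chi_j(k)$ if $q_j>\min_iq_i$, and $d_j=0$
otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $T=T(k)$. Part (a) holds because $q_i$ lies in the closure of $I_i$.

For (b), if $i\in T$, then the left side is $\alpha$ and the right side is
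$\min\{q_j,\alpha\}$. If $i\notin T$, then the left side is $0$ and the right
side is $-y_j\le0$.

For (c), we compare the intervals with a cascade. Let $\pi=(i_1,\dots,i_n)$ list
the agents by non-increasing right endpoints. The agents of $T$ come first, and
$I_{i_1}$ has right endpoint $\beta$. Take any $x\in I_{i_1}$. We claim that
\[
x_r\le k_{i_r}/w_{i_r}\qquad\text{for }1\le r\le|T| .
\]
This holds for $r=1$. For $2\le r\le|T|$, let $p$ be the smallest left endpoint
of $I_{i_1},\dots,I_{i_{r-1}}$. Levels do not increase, so $x_{r-1}\le p$ by
induction. Suppose that the right endpoint of $I_{i_r}$ were at most $p$. Then
the first $r-1$ intervals would lie to the right of $p$, and all other intervals
to its left. This is impossible, since $I_{i_1}$ and $I_{i_r}$ lie in one
component. Hence $x_{r-1}\le p<(k_{i_r}+1)/w_{i_r}$, and the claim follows.

Some interval of $T$ has left endpoint $\alpha$, so all agents outside $T$ have
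level at most $\alpha$. Thus every agent $i$ has level at most
$g_i:=\max\{k_i/w_i,\alpha\}$. Letting $x$ tend to $\beta$, we obtain
\begin{equation}\label{eq:compare}
w_i(\beta-g_i)\le\rho_i\quad\text{for all }i,
\qquad\qquad
\sum_iw_i(\beta-g_i)\le\sigma+1 .
\end{equation}

Now fix $j$. If $d_j=0$, then $j\notin T$ or $q_j$ is smallest. In both cases
$y_j\le y_i$ for all $i$, and the required inequalities hold. If $d_j=1$, then
$j\in T$, and
\[
y_j-y_i=q_j-\max\{q_i,\alpha\}\le\beta-g_i\qquad\text{for all }i .
\]
By \eqref{eq:compare}, $w_i(y_j-y_i)\le\rho_i$. Moreover $g_j=k_j/w_j$ and
$\beta\ge(k_j+1)/w_j$, so $w_j(\beta-g_j)\ge1$. Hence
\[
\sum_iw_i(y_j-y_i)\le\sum_{i\ne j}w_i(\beta-g_i)\le\sigma. \qedhere
\]
\end{proof}

\subsection{Covering an instance by layers}\label{sub:cover}

We give every agent a \emph{clock} that starts at $0$ and never moves backwards.
Informally, a good goes to the last agent whose clock reaches her value for it,
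and a chore goes to the first agent whose clock reaches her cost for it. At each
step, the items that are still to be assigned form a layer, and we want only the
leading agents of this layer to advance. The clocks thus depend on the allocation
and the allocation depends on the clocks, so we look for a fixed point.

Fix a positive integer $H$, and put $h=1/H$, $R=nH+1$ and $K=\{-m,\dots,m\}^n$.
Let $\eps_o=1$ if $\max_iv_i(o)\ge0$, and $\eps_o=-1$ otherwise. A sequence
$\mu=(\mu^1,\dots,\mu^R)$ of probability distributions on $K$ defines increments
and clocks
\[
\lambda_i^t=h\sum_{k\in K}\mu^t(k)\chi_i(k)\in[0,h],
\qquad
\phi_i(t)=\lambda_i^1+\dots+\lambda_i^t,\qquad\phi_i(0)=0 .
\]
For an item $o$ and a time $t\in\{0,\dots,R\}$, define the \emph{residual}
\begin{equation}\label{eq:residual}
f_o(t)=\max_{i\in N}\big(v_i(o)-\eps_o\phi_i(t)\big).
\end{equation}

\begin{definition}
Given $\mu$, a pair $(i,t)\in N\times\{0,\dots,R\}$ is \emph{admissible} for $o$
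if all of the following hold:
\begin{enumerate}
\item agent $i$ attains the maximum in \eqref{eq:residual};
\item $\eps_of_o(t)\ge0$;
\item $\eps_of_o(t)\le h$ or $t=R$.
\end{enumerate}
\end{definition}

Every item has an admissible pair. Indeed, $\eps_of_o(0)\ge0$, and $f_o$ changes
by at most $h$ in one step. So we can take the largest $t$ with
$\eps_of_o(t)\ge0$ and any maximizing agent.

\begin{proposition}\label{prop:fixed}
There are a sequence $\mu$, an allocation $A$ and times $(t_o)_{o\in M}$ such
that, with
\[
z_i(t)=\sum_{o\in A_i:\;t_o\ge t}\eps_o ,
\]
the following hold:
\begin{enumerate}[label=(\alph*)]
\item if $o\in A_i$, then $(i,t_o)$ is admissible for $o$;
\item if $1\le t\le R$ and $\mu^t(k)>0$, then $z(t)\in k+\{0,1\}^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{A fractional solution.}
Let $\xi=(\xi_o)_{o\in M}$ be a tuple of probability distributions on
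$N\times\{0,\dots,R\}$, and define the fractional counts
\[
\zeta_i(t)=\sum_{o\in M}\eps_o\sum_{t'\ge t}\xi_o(i,t')\in[-m,m].
\]
The pairs $(\xi,\mu)$ form a product of simplices. Map $(\xi,\mu)$ to the set of
all $(\hat\xi,\hat\mu)$ such that:
\begin{itemize}
\item $\hat\xi_o(i,t)>0$ only if $(i,t)$ is admissible for $o$ given $\mu$;
\item $\hat\mu^t(k)>0$ only if $k\le\zeta(t)\le k+\one$, where $\zeta$ is
computed from $\xi$.
\end{itemize}
This set is convex. It is non-empty, because admissible pairs exist and
$\lfloor\zeta(t)\rfloor\in K$. For fixed $(o,i,t)$ or $(t,k)$, the stated
condition consists of weak inequalities between continuous functions of
$(\xi,\mu)$. A probability that is positive in the limit of a sequence is
eventually positive along it, so the graph is closed. By Kakutani's theorem there
is a fixed point $(\xi,\mu)$.

\emph{Rounding.}
Build a directed graph with a root, a node for each item and a node for each pair
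$(i,t)$. Its arcs carry the following numbers:
\begin{itemize}
\item the arc from the root to $o$ carries $\eps_o$;
\item the arc from $o$ to $(i,t)$ carries $\eps_o\xi_o(i,t)$;
\item for $t\ge1$, the arc from $(i,t)$ to $(i,t-1)$ carries $\zeta_i(t)$;
\item the arc from $(i,0)$ to the root carries $\zeta_i(0)$.
\end{itemize}
Flow is conserved at every node. Round this circulation. The arcs leaving $o$ now
carry numbers in $\{0,\eps_o\}$ with sum $\eps_o$, so exactly one of them is
non-zero. If it enters $(i,t)$, put $o$ in $A_i$ and set $t_o=t$. We have
$\xi_o(i,t)>0$, which proves (a). By conservation, the arc leaving $(i,t)$ now
carries $z_i(t)$. So $z_i(t)$ is the floor or the ceiling of $\zeta_i(t)$, which
proves (b).
\end{proof}

Fix $\mu$, $A$ and $(t_o)$ as in Proposition~\ref{prop:fixed}, and write
$q_i(t)=z_i(t)/w_i$. A clock may run past $1$. The next lemma will show that such
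steps cost nothing, and that all residuals are small.

\begin{lemma}\label{lem:clock}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\phi_j(t)>1$, then every item $o$ with $t_o\ge t$ has $\eps_o=1$ and
lies outside $A_j$. In particular, $q_j(t)=0=\min_iq_i(t)$.
\item Every item has $t_o<R$, and hence $|f_o(t_o)|\le h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $t_o\ge t$, so that $\phi_j(t_o)>1$. If $\eps_o=-1$, then
$f_o(t_o)\ge v_j(o)+\phi_j(t_o)>0$. If $\eps_o=1$ and $o\in A_j$, then
$f_o(t_o)=v_j(o)-\phi_j(t_o)<0$. Both contradict $\eps_of_o(t_o)\ge0$.

(b) Suppose that some item has $t_o=R$. We claim that whenever $\mu^t(k)>0$, some
$i\in T(k)$ has $\phi_i(t)\le1$. This is clear if no clock exceeds $1$ at time
$t$. Otherwise, by (a), all items counted in $z(t)$ have sign $1$, and there is
at least one such item. So $\max_iq_i(t)>0$. By Lemma~\ref{lem:layer}(a), this
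maximum is attained by some $i\in T(k)$. By (a), this agent has $\phi_i(t)\le1$.

The claim gives $\sum_{i:\,\phi_i(t)\le1}\lambda_i^t\ge h$ for $t=1,\dots,R$. For
each agent $i$,
\begin{equation}\label{eq:budget}
\sum_{t:\;\phi_i(t)\le1}\lambda_i^t\le1 ,
\end{equation}
because her clock is non-decreasing. Summing over $t$ gives $Rh\le n$, contrary
to the choice of $R$.
\end{proof}

We now average the charges of Lemma~\ref{lem:layer}. For $t=1,\dots,R$, let
\[
y^t=h\sum_{k:\;\mu^t(k)>0}\mu^t(k)\,y\big(k,z(t)\big),
\qquad
d_j^t=\begin{cases}\lambda_j^t&\text{if }q_j(t)>\min_iq_i(t),\\
0&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:layer}(c) and Observation~\ref{obs:charges}(a), the vector
$y^t$ is $d^t$-bounded. By Lemma~\ref{lem:layer}(b),
\begin{equation}\label{eq:step}
\lambda_i^tq_i(t)-y_i^t\ge\lambda_i^tq_j(t)-y_j^t\qquad\text{for all }i,j .
\end{equation}
It remains to add up the steps.

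\begin{theorem}\label{thm:main}
For $n\ge2$ agents with positive real weights and additive valuations with item
values in $[-V,V]$, there is a WEF solution $(A,\sv)$ with
\[
\sum_{i\in N}s_i\le\sigma(\ww)V
\qquad\text{and}\qquad
s_i\le\rho_i(\ww)V\quad\text{for all }i\in N .
\]
For every weight vector, each of these constants is the smallest one that is
valid for all numbers of items.
\end{theorem}
\begin{proof}
The last sentence is Theorem~\ref{thm:lower}. By \eqref{eq:residual} and
admissibility,
\begin{equation}\label{eq:dominate}
v_i(o)\le\eps_o\phi_i(t_o)+f_o(t_o),\qquad\text{with equality if }o\in A_i .
\end{equation}
Put $e_j=\frac1{w_j}\sum_{o\in A_j}f_o(t_o)$. Sum \eqref{eq:dominate} over
$o\in A_j$ and substitute $\phi_i(t_o)=\sum_{t=1}^{t_o}\lambda_i^t$. This gives
\[
\frac{v_i(A_j)}{w_j}\le\sum_{t=1}^R\lambda_i^tq_j(t)+e_j,
\qquad\text{with equality if }i=j .
\]
Let $y=e+\sum_ty^t$. By \eqref{eq:step},
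\[
\frac{v_i(A_i)}{w_i}-y_i
=\sum_t\big(\lambda_i^tq_i(t)-y_i^t\big)
\ge\sum_t\big(\lambda_i^tq_j(t)-y_j^t\big)
\ge\frac{v_i(A_j)}{w_j}-y_j ,
\]
so $y$ supports $A$.

By Lemma~\ref{lem:clock}(a), $d_j^t=0$ whenever $\phi_j(t)>1$. Hence
$\sum_td_j^t\le1$ by \eqref{eq:budget}. By Lemma~\ref{lem:clock}(b),
$|e_j|\le mh/w_1$. Parts (a) and (b) of Observation~\ref{obs:charges} now show
that $y$ is $(1+2mh)\one$-bounded.

This holds for every $H$. There are finitely many allocations, so one of them
occurs for infinitely many $H$. By Observation~\ref{obs:charges}(c), it is
supported by a $\one$-bounded vector. Observation~\ref{obs:charges}(d) gives the
required subsidies.
\end{proof}

\section{WEF Solutions for Integer Weights}\label{sec:integer}

In this section the weights are integers. Dividing them by $\gcdw$ changes
neither the WEF solutions nor $\sigma$ and $\rho_i$. In the formulas and proofs
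below we therefore assume $\gcdw=1$. Proposition~\ref{prop:values} and
Theorem~\ref{thm:algorithm} are stated for arbitrary integer weights.

\subsection{Evaluating the bound}

Adding an integer to $x$ shifts the whole cascade by that integer. So it is
enough to consider $0\le x<1$, where all levels are non-negative. For
$c\in\{0,\dots,w_{i_1}-1\}$, the levels $x_1,\dots,x_n$ are constant as $x$
ranges over $[c/w_{i_1},(c+1)/w_{i_1})$. The losses increase on this interval,
and the loss of $i_1$ tends to $1$. Hence
\begin{equation}\label{eq:finite}
\sigma=\max_{\pi}\;\max_{0\le c<w_{i_1}}\;
\sum_{r=2}^nw_{i_r}\Big(\frac{c+1}{w_{i_1}}-x_r\Big),
\end{equation}
where $(x_r)$ is the cascade of $(\pi,c/w_{i_1})$. Likewise, $\rho_i$ is the
maximum over the same pairs $(\pi,c)$ of $w_i((c+1)/w_{i_1}-x_r)$, where $r$ is
the position of $i$ in $\pi$.

\begin{proposition}\label{prop:values}
For integer weights, the following hold.
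\begin{enumerate}[label=(\alph*)]
\item $\rho_i\le w_i/\gcdw$ and $\sigma\le(W-w_1)/\gcdw$. The second inequality
is an equality if and only if $w_1=\gcdw$.
\item $\sigma<U$.
\item If $n=2$, then $\sigma=(W-\gcdw)/w_1$.
\item If $\ww=(a,\dots,a,a+1)$ with $a\ge2$, then $\sigma=2(n-1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Both inequalities follow from $(c+1)/w_{i_1}\le1$ and $x_r\ge0$. If $w_1=1$,
equality follows from Observation~\ref{obs:estimates}. Let $w_1\ge2$. Then either
$(c+1)/w_{i_1}<1$, or $x_1=1-1/w_{i_1}\ge1/2\ge1/w_{i_2}$ and so $x_2>0$. In both
cases the term $r=2$ of \eqref{eq:finite} is smaller than $w_{i_2}$. Hence
$\sigma<W-w_1$.

(b) Term $r$ of \eqref{eq:finite} is strictly smaller than
$1+\sum_{r'<r}w_{i_r}/w_{i_{r'}}$, and the maximum is over a finite set.

(c) For $\pi=(j,i)$, the sum in \eqref{eq:finite} is $w_i/w_j$ plus the
fractional part of $cw_i/w_j$. The weights are coprime, so the largest such
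fractional part is $(w_j-1)/w_j$. This gives $(W-1)/w_j$, which is largest for
$j=1$.

(d) We first show that every term of \eqref{eq:finite} is at most $2$. If agent
$n$ is first, then all other agents have the same level, which exceeds $x_1-1/a$.
Each contributes less than $a(\frac1{a+1}+\frac1a)<2$. Otherwise $x_1=c/a$. The
agents between $i_1$ and agent $n$ contribute $1$ each. Agent $n$ contributes
$\frac{a+1}a$ plus the fractional part of $\frac{c(a+1)}a$, which is at most $2$
in total. Her level exceeds $(c-1)/a$. So the agents after her have level at
least $(c-1)/a$, and contribute at most $2$ each.

For equality, put agent $n$ second and take $c=a-1$. Her level is
$\frac{a-1}{a+1}$, and all later agents have level $\frac{a-2}a$. Every term then
equals $2$.
\end{proof}

\subsection{Computing a WEF solution for goods}

Now let all values lie in $[0,1]$. As in \cite{KGS24}, we allocate the goods in
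rounds, giving agent $i$ at most $w_i$ goods in each. We choose each round by an
exhaustive search among the agents' favorite remaining goods.

Each agent ranks the goods by decreasing value, breaking ties in favor of the
smaller index. For $O\subseteq M$, let $F_i(O)=\max_{o\in O}v_i(o)$, with
$F_i(\emptyset)=0$, and let $F(O)$ be the vector of these numbers.

\begin{definition}
Let $B$ be a partial allocation of at least one good of $O$, and let $O'$ be the
set of goods of $O$ that it leaves unallocated. We call $B$ a \emph{block} of $O$
if:
\begin{enumerate}[label=(B\arabic*)]
\item each $B_i$ consists of at most $w_i$ goods, all among the first $W$ goods
of $O$ in the ranking of agent $i$;
\item $B$ is supported by an $(F(O)-F(O'))$-bounded vector.
\end{enumerate}
\end{definition}

\begin{algorithm}[ht]
\caption{Allocation by blocks, for goods and integer weights}\label{alg:blocks}
\begin{algorithmic}[1]
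\State Divide the weights by $\gcdw$, and compute $\sigma,\rho_1,\dots,\rho_n$
\State $O\gets M$; $y\gets0$; $A_i\gets\emptyset$ for all $i$
\While{$O\ne\emptyset$}
\State Find a block $B$ of $O$ and a vector $y'$ as in (B2)
\State $A_i\gets A_i\cup B_i$ for all $i$; $y\gets y+y'$;
$O\gets O\setminus\bigcup_iB_i$
\EndWhile
\State \Return $A$ and the subsidies $s_i=w_i(\max_jy_j-y_i)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:block}
Every non-empty set $O$ of goods has a block.
\end{lemma}
\begin{proof}
Assume first that no agent values two goods of $O$ equally. Apply the
construction of Section~\ref{sub:cover} to $O$, with $h$ smaller than every
difference between two values of the same agent. Here $\eps_o=1$ and
$0\le f_o(t_o)\le h$ for all $o$. The counts $z_i(t)$ are non-negative and
non-increasing in $t$, and $z(R)=0$.

Let $\tau$ be the largest $t\ge1$ such that $z_l(t)>w_l$ for some agent $l$, and
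let $\tau=0$ if there is none. Put $u_i=\phi_i(\tau)$. Let $B_i$ consist of
$\min\{w_i,|A_i|\}$ goods of $A_i$ with the largest times. Some $B_i$ is
non-empty. Since $z(\tau+1)\le\ww$, every good with $t_o>\tau$ is allocated in
$B$. So \eqref{eq:dominate} gives
\begin{equation}\label{eq:rest}
F_i(O')\le u_i+h\qquad\text{for all }i .
\end{equation}

\emph{The clocks up to time $\tau$.}
Let $1\le t\le\tau$ and $\mu^t(k)>0$, and let $(\alpha,\beta)$ be the component
that defines $T(k)$. Some agent has $q_l(t)>1$, so $\beta>1$. The weights are
integers, so no interval $I_i$ contains $1$, and thus $\alpha\ge1$. By
Lemma~\ref{lem:layer}(a), every $i\in T(k)$ has $z_i(t)\ge w_i$. Hence
\[
\lambda_i^t=0\qquad\text{whenever }1\le t\le\tau\text{ and }z_i(t)<w_i .
\]
This has two consequences. First, $u_i=0$ if $|B_i|<w_i$. Second, if $o\in B_i$
and $t_o<\tau$, then $\phi_i(t_o)=u_i$. Indeed, for $t>t_o$ the count $z_i(t)$
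includes only goods of $B_i\setminus\{o\}$, so it is less than $w_i$. By the
second consequence and \eqref{eq:dominate}, every $o\in B_j$ satisfies
\begin{equation}\label{eq:lifted}
v_i(o)\le\phi_i(\max\{t_o,\tau\})+f_o(t_o),\qquad\text{with equality if }i=j .
\end{equation}

\emph{Condition (B1).}
If $o\in B_i$, then $v_i(o)\ge u_i\ge F_i(O')-h$ by \eqref{eq:lifted} and
\eqref{eq:rest}. By the choice of $h$, agent $i$ prefers $o$ to every good of
$O'$. As $B$ allocates at most $W$ goods, (B1) holds.

\emph{Condition (B2).}
Put $e_j=\frac1{w_j}\sum_{o\in B_j}f_o(t_o)$. We have $u_i|B_j|/w_j\le u_i$, with
equality for $i=j$ by the first consequence. Summing \eqref{eq:lifted} over $B_j$
therefore gives
\[
\frac{v_i(B_j)}{w_j}\le u_i+\sum_{t>\tau}\lambda_i^tq_j(t)+e_j,
\qquad\text{with equality if }i=j .
\]
By \eqref{eq:step}, the vector $y=e+\sum_{t>\tau}y^t$ supports $B$.

If $d_j^t>0$, then $z_j(t)>0$. So some $o\in A_j$ has $t_o\ge t$, and
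$\phi_j(t)\le v_j(o)\le F_j(O)$. Also $u_j\le F_j(O)$, since either $u_j=0$ or
$B_j$ contains a good worth at least $u_j$ to agent $j$. Hence
\[
\sum_{t>\tau}d_j^t\le F_j(O)-u_j\le F_j(O)-F_j(O')+h .
\]
Thus $y$ is $(F(O)-F(O')+(2m+1)h\one)$-bounded. The same $B$ occurs for
infinitely many $H$, and by Observation~\ref{obs:charges}(c) it satisfies (B2).

\emph{Ties.}
In general, replace $v_i(o_r)$ by $(1-\eta)v_i(o_r)+\eta/r$. For all small
$\eta>0$, these values lie in $[0,1]$, have no ties and induce the original
rankings. One partial allocation is a block along a sequence $\eta\to0$. Since
$F$ is continuous in the values, Observation~\ref{obs:charges}(c) shows that it
is a block for the original values.
\end{proof}

\begin{theorem}\label{thm:algorithm}
For additive goods with rational values and integer weights,
Algorithm~\ref{alg:blocks} returns a WEF solution with
$\sum_is_i\le\sigma(\ww)V$ and $s_i\le\rho_i(\ww)V$ for all $i$. Its running time
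is $\bar W^{O(\bar W)}$ times a polynomial in the input size, where
$\bar W=W/\gcdw$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:block}, every round finds a block, so all goods are allocated
within $m$ rounds. By additivity, the final vector $y$ supports $A$. The vectors
$F(O)-F(O')$ telescope to $F(M)\le\one$, so $y$ is $\one$-bounded.
Observation~\ref{obs:charges}(d) gives the subsidy bounds.

After the first line, $W=\bar W\ge n$. Computing $\sigma$ and the $\rho_i$
requires at most $n!\,W$ cascades. In each round, at most
$\prod_i(W+1)^{w_i}=(W+1)^W$ partial allocations satisfy (B1). For each of them,
(B2) is a system of $O(n^2)$ linear inequalities in $n$ variables, which can be
solved in polynomial time.
\end{proof}

\section{Conclusions And Future Work}

For additive valuations and every weight vector, we determined the worst-case
subsidy needed for weighted envy-freeness, both in total and for each agent.
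Identical goods are already the worst case: allowing different items, or mixing
goods with chores, does not raise the bounds. This closes the gap for general
additive valuations left in \cite{KGS24,KAG25}.

The main remaining question is computational. Can a solution as in
Theorem~\ref{thm:main} be found in polynomial time when the weights are part of
the input? We also do not know the complexity of computing $\sigma(\ww)$.
Finally, additivity cannot simply be dropped, since for matroid-rank valuations
the required subsidy can grow linearly with $m$ \cite{KAG25}. It would be
interesting to find broader classes of valuations for which it does not depend
on $m$.

\end{document}
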